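# How sparse can a Kalikow decomposition be? Sharp bounds for nonlinear neurons with clipped inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Backward Forward algorithm of Phi, Muzy and Reynaud-Bouret simulates one neuron of an infinite network when the intensities have sufficiently sparse Kalikow decompositions. We study the smallest sparsity that any decomposition can achieve, for an intensity that is a bounded rate function of a summable weighted sum of clipped spike counts. For the worst Lipschitz rate function bounded below by $\nu$, we compute it up to absolute constants, for all weights $|w_1|\ge|w_2|\ge\cdots$ and all $\nu\ge0$. The classical first moment condition $\sum k|w_k|<\infty$ is exact when $\nu=0$. For every $\nu>0$, the exact condition is the half moment $\sum\sqrt k\,|w_k|<\infty$. For bounded, uniformly continuous rate functions bounded away from zero, we give an upper bound in terms of moduli of smoothness. It is sharp for slowly decaying weights, when the rate is large enough and varies only in the middle third of the input range. Finally, in a balanced two-layer network with $d$ inputs and a rectified linear rate plus a positive constant, the Backward Forward algorithm needs to visit only $O(\sqrt d)$ neurons on average, and no exact algorithm does better in the worst case.

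## 1 Introduction

Point processes are a standard model for spike trains, and the networks of interest are too large to be simulated as a whole. A Kalikow decomposition [10] writes the intensity of a neuron as a mixture of simpler intensities, each of which looks only at a small neighborhood in the past. One neuron can then be simulated exactly by following these neighborhoods backward in time. This was first done in discrete time [3, 6, 13], and then in continuous time conditionally on a dominating Poisson process [7]. Phi, Muzy and Reynaud-Bouret [15] introduced an unconditional decomposition and a practical algorithm. They control it by one number, the mean number of Poisson points in a neighborhood, which we call the *sparsity* of the decomposition.

An intensity has many decompositions, so one may ask how small this number can be made. For a linear rate function, it suffices to read one input picked at random [13, 15]. Analytic rate functions can be expanded in series [14]. For a Lipschitz rate function, such as the rectifier $s\mapsto s_+$, the constructions of [6, 7, 14] use nested neighborhoods. The $k$-th input is then read together with all the preceding ones, so these constructions need at least the first moment $\sum_k k|w_k|$ of the synaptic weights. The choice of the nested sequence is optimized in [4] for spin systems, and the choice of the mixing probabilities in [14]. We know of no earlier work that optimizes over all decompositions.

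The purpose of this paper is to carry out this optimization. We obtain:

- the worst-case optimal sparsity over Lipschitz rate functions, up to absolute constants, for all summable weights and every spontaneous rate. Any positive spontaneous rate replaces the first moment by a half moment;
- an upper bound for general positive rate functions that combines their smoothness with the decay of the weights, and a lower bound of the same form for slowly decaying weights;
- a worst-case lower bound, in two-layer networks, for all exact algorithms, whether or not they use a decomposition.

The upper bounds hold for arbitrary bounded inputs. The lower bounds hold for the clipped spike counts of [15].

The closest methods come from Bernoulli factories, which correspond to infinitely many equal weights. Nacu and Peres [12] treat Lipschitz functions by comparing a sample with a random half of it; see also the reverse martingales of [11]. Holtz, Nazarov and Peres [8] characterize Hölder classes by simulation rates, and suggest that moments should be governed by Besov smoothness. We borrow both points of view. We also use Horvitz–Thompson sampling [9], the Poisson estimator [1] and randomized telescoping sums [16]. What is new is the sharp dependence on unequal weights and on the spontaneous rate, against arbitrary neighborhoods in continuous time.

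Section 2 defines the optimal sparsity. Sections 3 and 4 treat Lipschitz and general rate functions, and Section 5 treats other algorithms. Section 6 gives examples and Section 7 concludes. The proofs are in the appendices.

## 2 Kalikow decomposition and optimal sparsity

Let $\mathbf I$ be a countable set of neurons. The intensity of a neuron at time $0$ is a function $\phi(x)$ of the configuration $x$ of past spikes. A *neighborhood* $v$ is a Borel subset of $\mathbf I\times(-\infty,0)$, and $l(v)$ is its total length. A *Kalikow decomposition with bound $M$* is an identity

$$\phi(x)=\sum_{v}\lambda(v)\,\phi^v(x)\qquad\text{for all }x. \tag{2.1}$$

Here $\lambda$ is a probability on a countable family of neighborhoods, and $\phi^v\in[0,M]$ depends only on the points in $v$. (Almost sure identities are discussed in Appendix A.) The *sparsity* of (2.1) is $M\sum_v\lambda(v)l(v)$. Proposition 1 of [15] states that the backward part of the Backward Forward algorithm ends almost surely if all neurons have decompositions with a common bound $M$ and

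$$\sup_{i\in\mathbf I}\ M\sum_v\lambda_i(v)\,l(v)<1. \tag{2.2}$$

We define the *optimal sparsity* $\zeta(\phi)\in[0,\infty]$ as the infimum of the sparsity over all $M$ and all decompositions of $\phi$.

We consider intensities of the form

$$\phi=\psi(S),\qquad S=\sum_{k\ge1}w_kY_k, \tag{2.3}$$

with a bounded rate function $\psi:\mathbb R\to\mathbb R_+$. The input $Y_k\in[-1,1]$ is a measurable function of the points in a *cell* $B_k$, that is, a past time interval of length $A$ on one neuron. The cells are disjoint, and several may lie on the same neuron. We speak of *clipped counts* when, for some fixed $m\ge1$,

$$Y_k=(\mathbf{Nb}(B_k)\wedge m)/m ,$$

where $\mathbf{Nb}(B_k)$ is the number of points in $B_k$.

The weights may have either sign. We order them so that $u_k=|w_k|$ is nonincreasing, and we write

$$T_k=\sum_{j>k}u_j,\qquad T=T_0\in(0,\infty),\qquad s_-=\sum_{k:\,w_k<0}w_k .$$

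The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

A neighborhood may cover only a small part of a cell, but this brings no gain (Lemma 2). A first consequence is the following.

**Proposition 1.** *For clipped counts, $\zeta(\phi)\ge A\sum_k|\psi(w_k)-\psi(0)|$.*

The example of [15] is $\phi_i=\nu_i+\sum_jw_{ij}(\mathbf{Nb}^j_{[-A,0)}\wedge M)$. For it the proposition gives $\zeta(\phi_i)\ge AM\sum_jw_{ij}$, so the decomposition used there is exactly optimal.

Some saturation of the inputs is needed. Consider $\psi(\sum_kw_k\mathbf{Nb}(B_k))$ with all $w_k>0$, with $\psi$ nondecreasing and $\psi(\infty)>\psi(0)$. For integer $m$, the proof of Proposition 1 uses only configurations with at most $m$ points per cell. It therefore gives $\zeta\ge A\sum_k(\psi(mw_k)-\psi(0))$ for every $m$, and so $\zeta=\infty$.

## 3 Lipschitz rate functions

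For $\nu\ge0$, let

$$\Gamma(w,\nu)=\sum_{k\ge1}u_k\sqrt{k\,\min\Big\{k,\ \log\Big(e+\frac{\sqrt k\,u_k}{\nu}\Big)\Big\}},$$

where the logarithm is $+\infty$ if $\nu=0$.

**Theorem 1.** *Let $\phi$ be given by (2.3).*

*(a) If $\psi$ is $1$-Lipschitz and $\psi\ge\nu$, then $\zeta(\phi)\le CA\,\Gamma(w,\nu)$.*

*(b) Suppose that the inputs are clipped counts and that $\psi(s)=\nu+\min\{(s-s^*)_+,T\}$, with $s^*=s_-+\sum_{k\text{ even}}u_k$. Then $\zeta(\phi)\ge cA\,\Gamma(w,\nu)$.*

We have $\Gamma(w,0)=\sum_kku_k$, whereas for $\nu>0$

$$\sum_k\sqrt k\,u_k\ \le\ \Gamma(w,\nu)\ \le\ \sqrt{\log(e+T/\nu)}\ \sum_k\sqrt k\,u_k .$$

Adding an arbitrarily small constant to an intensity can thus take its optimal sparsity from infinite to finite.

The proof is in Appendix B. The idea is to estimate $S$ from a random sample of the inputs. Put

$$a_n=\min_{0\le k<n}\frac{T_k}{n-k},\qquad \varepsilon_n=\sqrt n\,a_n,\qquad \pi_{n,j}=\min\{1,u_j/a_n\}. \tag{3.1}$$

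Inputs of weight zero are discarded, and $\pi_{n,j}=1$ if $a_n=0$. Let $V_n$ contain each $j$ independently with probability $\pi_{n,j}$. The estimate

$$\hat S_n=\sum_{j\in V_n}w_jY_j/\pi_{n,j}$$

is unbiased. It reads at most $n$ inputs on average, and its standard deviation is at most $\varepsilon_n$. The decomposition is built from the following corrections, for suitable functions $F_n$ and for $n$ running through powers of two.

> **Algorithm 1.** Correction of level $n$
>
> 1. Draw $V_{2n}$ and read the inputs in it.
> 2. Define $V_n$ by keeping each $j\in V_{2n}$ independently with probability $\pi_{n,j}/\pi_{2n,j}$.
> 3. Return $Z_n=F_{2n}(\hat S_{2n})-\mathbb E[F_n(\hat S_n)\mid V_{2n}]$.

The two estimates are typically within $\varepsilon_n$ of each other, whatever the inputs. The correction therefore has to be used only at a rate of about $\varepsilon_n$, and summing the costs $n\varepsilon_n$ gives the half moment. However, $Z_n$ can be negative, and the spontaneous rate has to absorb this. That is where the logarithm comes from.

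## 4 General rate functions

Let $\Delta_h\psi(s)=\psi(s+h)-\psi(s)$, and define the moduli of smoothness

$$\omega_r(\delta)=\sup\{|\Delta_h^r\psi(s)|:\ s\in\mathbb R,\ 0\le h\le\delta\}.$$

We write $\omega_r(\delta;J)$ when the supremum is restricted to $[s,s+rh]\subset J$. With $\varepsilon_n$ as in (3.1), put

$$\Sigma=\sum_{n\ge1}\omega_3(\varepsilon_n).$$

**Theorem 2.** *Let $\phi$ be given by (2.3), with $\psi$ uniformly continuous.*

*(a) There is an absolute constant $C$ such that, if an integer $n_0\ge1$ satisfies*

$$\inf\psi\ \ge\ C\big(\omega_1(T/\sqrt{n_0})+\Sigma/n_0\big), \tag{4.1}$$

*then $\zeta(\phi)\le CA\,(n_0\,\omega_1(T)+\Sigma)$. In particular, $\zeta(\phi)<\infty$ whenever $\inf\psi>0$ and $\Sigma<\infty$.*

*(b) Suppose that the inputs are clipped counts and that, for some integer $D\ge1$,*

$$T_k\ge(4+k/D)\,u_{k+1}\qquad\text{for all }k\ge0. \tag{4.2}$$

*Let $J=s_-+[T/3,2T/3]$. Then, with $c_D>0$ depending only on $D$,*

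$$\zeta(\phi)\ge c_DA\Big(\operatorname{osc}_J\psi+\sum_{n\ge1}\omega_3(\varepsilon_n;J)\Big).$$

*If moreover $\psi$ is constant on each side of $J$, then $\zeta(\phi)\ge c_DA(\operatorname{osc}\psi+\Sigma)$.*

In the last case, if (4.1) holds with $n_0=1$, the two bounds agree up to a factor depending only on $D$. Condition (4.2) holds for $u_k\propto(k+k_0)^{-\gamma}$ whenever $\gamma>1$ and $k_0\ge4(\gamma-1)$.

The proof is in Appendix C. For (a), we split $\psi$ into frequency bands and estimate the band at frequency $1/\varepsilon_n$ without bias from about $n$ inputs. For (b), we move $S$ by $\varepsilon_n$ in a way that a neighborhood with far fewer than $n$ inputs hardly notices.

In Theorems 1(a) and 2(a), a bound $AK$ on the sparsity is achieved with any $M\ge\|\psi\|_\infty+K$ (Lemma 1). Hence (2.2) can be met in any network whose rate functions are uniformly bounded and whose upper bounds are uniformly smaller than $1$.

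## 5 Other exact algorithms

One might hope to do better with an algorithm that chooses adaptively which neurons to look at. We test this on a two-layer network.

Neuron $k\ge1$ is a Poisson process of rate $b_k\in\{0,1\}$, and these processes are independent. Neuron $0$ has intensity (2.3), with clipped counts on the cells $B_k=\{k\}\times[-A,0)$. An *exact algorithm* knows the whole model except $b$, and learns $b_k$ by *visiting* neuron $k$. For every $b$, it must stop almost surely and return the spikes of neuron $0$ on $[0,1]$ with the correct law.

**Theorem 3.** *Let $T\le1$, $0<\alpha<2$, and $\psi(s)=\nu+s_+^\alpha$ on $[-1,1]$. There are $c>0$ and $n_1$, depending only on $\alpha,\nu,A,m$, with the following property. Suppose that $n\ge n_1$, that $n$ weights lie in $[a,2a]$, and that $n$ others lie in $[-2a,-a]$, where $a>0$. Then every exact algorithm visits, for some $b$, at least $c\,n^{1+\alpha/2}a^\alpha$ neurons on average.*

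The proof is in Appendix D. The mean number of visits bounds the second derivative of the output law with respect to the proportion of active neurons. The singularity of $\psi$ makes this derivative large.

## 6 Illustration

All inputs in this section are clipped counts.

**The planar network.** Take $\mathbf I=\mathbb Z^2$ as in [15], with weights $w_{ij}=\beta(1+|i-j|)^{-r}$ and $r>2$. Then $u_k\asymp\beta k^{-r/2}$ and $\varepsilon_n\asymp\beta n^{(1-r)/2}$, with constants depending on $r$. Theorems 1 and 2 give the following.

| Class of bounded rate functions | $\zeta<\infty$ throughout the class |
|---|---|
| Lipschitz, $\psi\ge0$ | if and only if $r>4$ |
| Lipschitz, $\inf\psi>0$ | if and only if $r>3$ |
| uniformly continuous, $\inf\psi>0$, $\omega_3(\delta)=O(\delta^\alpha)$ | if $r>1+2/\alpha$ |

In each finite case the upper bound tends to $0$ with $\beta$, so the Backward Forward algorithm terminates at weak coupling. The nested Lipschitz constructions need $r>4$ even when $\inf\psi>0$.

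**Equal weights.** For $d$ weights of modulus $1/d$,

$$\Gamma(w,\nu)\asymp\sqrt{d\,\min\big\{d,\ \log\big(e+1/(\nu\sqrt d)\big)\big\}} .$$

This has order $\sqrt d$ as soon as $\nu\ge d^{-1/2}$. It reaches the classical order $d$ only when $\nu$ is exponentially small in $d$.

Now take the network of Section 5, with $d/2$ weights of each sign and a fixed $\nu>0$. Extend $\psi$ smoothly outside $[-1,1]$. Since $\varepsilon_n=n^{-1/2}\mathbf 1_{n\le d}$, Theorem 2(a) gives a decomposition of sparsity $O(d^{1-\alpha/2})$ whose neighborhoods are unions of cells. The Backward Forward algorithm then visits $O(d^{1-\alpha/2})$ neurons on average. By Theorem 3, this order is optimal among all exact algorithms. For the rectifier it is $\sqrt d$.

**Cost independent of the number of inputs.** Suppose that $\psi$ is uniformly continuous, $\inf\psi>0$ and $\sum_n\omega_3(n^{-1/2})<\infty$. The last condition defines the Besov space $B^2_{\infty,1}$. Since $\varepsilon_n\le T/\sqrt n$, condition (2.2) can then be met as soon as $\sup_i\sum_j|w_{ij}|$ is below a threshold that depends only on $\psi$ and $A$.

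Conversely, if $\zeta$ is bounded over all weights with $T=1$, then $\sum_n\omega_3(n^{-1/2};[1/3,2/3])<\infty$. To see this, apply Theorem 2(b) with $w_k\propto(k+k_0)^{-2}$ and $D=1$. As $k_0\to\infty$ we have $\varepsilon_n\to n^{-1/2}$, and Fatou's lemma concludes.

## 7 Conclusion

For Lipschitz rate functions of clipped counts, nested neighborhoods are optimal in the worst case, up to a constant, when the neuron has no spontaneous activity. With spontaneous activity, sampling the inputs lowers the requirement to a half moment, and no decomposition lowers it further.

We have not optimized the constants. We have counted Poisson points and visited neurons, not the arithmetic needed to evaluate $\phi^v$. Condition (2.2) is only sufficient for termination, so the lower bounds of Theorems 1 and 2 concern the mean size of the neighborhoods and not termination itself. A sharp form of Theorem 2 that includes the ends of the input range remains open.

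## Appendix A. Link between decompositions and functions of bits

**Lemma 1.** *Let $\phi=\sum_\iota p_\iota Z_\iota$ be a countable sum, with $p_\iota\ge0$ and $\sum p_\iota\|Z_\iota\|_\infty<\infty$, where $Z_\iota$ depends on a finite set $H_\iota$ of inputs. Suppose that*

$$\sum_\iota p_\iota\inf Z_\iota\ge0\qquad\text{and}\qquad\sum_\iota p_\iota|H_\iota|\operatorname{osc}Z_\iota\le K<\infty .$$

*Then for every positive $M\ge\|\phi\|_\infty+K$, the intensity $\phi$ has a decomposition with bound $M$ and sparsity at most $AK$.*

*Proof.* Write $\phi=f_\emptyset+\sum_\iota f_\iota$, with $f_\iota=p_\iota(Z_\iota-\inf Z_\iota)$ and a constant $f_\emptyset\in[0,\|\phi\|_\infty]$. Let $v_\iota=\bigcup_{k\in H_\iota}B_k$. For $v\neq\emptyset$, put

$$\lambda(v)=\frac1M\sum_{v_\iota=v}\sup f_\iota,\qquad\phi^v=\frac1{\lambda(v)}\sum_{v_\iota=v}f_\iota ,$$

with $0/0=0$. The remaining mass satisfies $\lambda(\emptyset)\ge1-K/M\ge f_\emptyset/M$, so we may take $\phi^\emptyset=f_\emptyset/\lambda(\emptyset)$. ∎

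We call $\sum p_\iota|H_\iota|\operatorname{osc}Z_\iota$ the *cost*. Below, $\iota$ will consist of a level and a random draw, and $p_\iota$ will be the probability of the draw. Infima and oscillations are always taken over configurations, with the draw fixed.

**Lemma 2.** *Suppose that the inputs are clipped counts and that $\zeta(\phi)<AK<\infty$. Then*

$$\psi\Big(s_-+\sum_ku_kb_k\Big)=\sum_vg_v(b)\qquad\text{for all }b\in\{0,1\}^{\mathbb N}, \tag{A.1}$$

*where $0\le g_v\le M_v$, $\sum_vM_v<\infty$, the function $g_v$ depends only on the bits in a set $H_v$, and $\sum_vM_v|H_v|\le K$.*

*Proof.* Take a decomposition of sparsity less than $AK$, and put $M_v=M\lambda(v)$. View each cell as a circle. The *burst* of $B_k$ consists of the $\lceil m\rceil$ points $\tau_k+\eta U_{k,i}$, where $\tau_k$ is uniform on $B_k$, the $U_{k,i}$ are uniform on $[0,1]$, and all these variables are independent. Let $H_v$ be the set of $k$ whose burst meets $v$.

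Every point of a burst is uniform on its cell, so $\mathbb P(k\in H_v)\le\lceil m\rceil\,l(v\cap B_k)/A$. By continuity of translations in $L^1$, we have $\mathbb P(k\in H_v)\to l(v\cap B_k)/A$ as $\eta\to0$. Dominated convergence gives $\mathbb E\sum_vM_v|H_v|<K$ for small $\eta$. Fix a realization for which the sum is less than $K$.

Let $x(b)$ consist of the bursts with $w_k\ge0$ and $b_k=1$, together with those with $w_k<0$ and $b_k=0$. Then $S(x(b))=s_-+\sum u_kb_k$, and we take $g_v(b)=\lambda(v)\phi^v(x(b))$. ∎

*Proof of Proposition 1.* Start from the $b$ for which $x(b)$ is empty, and flip bit $k$. By (A.1), $|\psi(w_k)-\psi(0)|\le\sum_{v:\,k\in H_v}M_v$. Now sum over $k$. ∎

*Remark.* Let $\psi$ be continuous, and let each neighborhood lie in a bounded window (finitely many neurons, bounded time). Lemma 2 remains true if (2.1) holds only almost surely, for a law that dominates the Poisson law on every bounded window. Indeed, both sides of (2.1) are uniform limits of functions of bounded windows, and on such windows the law of $x(b)$ is absolutely continuous. So (A.1) holds almost surely for all finitely supported $b$, and then for all $b$ by continuity.

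**Lemma 3.** *A randomized procedure adaptively reads $Q$ of $n$ independent Bernoulli$(p)$ bits and returns a number in $[0,M]$. Then its mean output $G(p)$ satisfies $|G''(p)|\le M\,\mathbb E_pQ/(p(1-p))$.*

*Proof.* By conditioning, we may assume that the procedure is a decision tree. A leaf reached after $x$ ones and $y$ zeros has probability $P=p^x(1-p)^y$. We have $P''=P\,(R^2-I)$, where

$$R=\frac xp-\frac y{1-p},\qquad I=\frac x{p^2}+\frac y{(1-p)^2}.$$

The leaf probabilities sum to one, so $\mathbb ER^2=\mathbb EI$. By Wald's identity, $\mathbb EI=\mathbb EQ/(p(1-p))$. Thus $G''$ is the difference of two numbers in $[0,M\,\mathbb EI]$. ∎

We also record some immediate consequences of (3.1). The sequence $na_n$ is nonincreasing, and

$$\varepsilon_{2n}\le\frac{\varepsilon_n}{\sqrt2},\qquad\varepsilon_n\le\frac T{\sqrt n},\qquad u_n\le a_n,\qquad T_n\le na_n,\qquad\sum_j\pi_{n,j}\le n. \tag{A.2}$$

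## Appendix B. Proof of Theorem 1

In this appendix, $n$ and $n'$ run through powers of two. Put

$$\Phi_k(y)=y\sqrt{\min\{k,\log(e+y/\nu)\}},\qquad \Gamma_n=n\,\Phi_n(\sqrt n\,u_n).$$

The function $\Phi_k(y)$ is nondecreasing in $k$ and in $y$. For $t\ge1$,

$$\Phi_{2k}\le\sqrt2\,\Phi_k,\qquad t\,\Phi_k(y)\le\Phi_k(ty)\le t^{3/2}\Phi_k(y). \tag{B.1}$$

Since $\Gamma=\sum_k\Phi_k(\sqrt k\,u_k)$ and $u_k$ is nonincreasing, grouping the terms dyadically gives $\Gamma\asymp\sum_n\Gamma_n$.

### Upper bound

Assume $\Gamma<\infty$.

*Step 1: nested terms.* Let $\underline\phi_k$ be the infimum of $\psi(\sum_{j\le k}w_jY_j+\sum_{j>k}w_jy_j)$ over $y_j\in[-1,1]$. Then

$$\underline\phi_0\ge\nu,\qquad0\le\underline\phi_k-\underline\phi_{k-1}\le2u_k,\qquad0\le\phi-\underline\phi_k\le2T_k .$$

If $\nu=0$, Lemma 1 applied to this telescoping series gives $\zeta\le2A\sum ku_k$. This is the classical argument.

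From now on $\nu>0$. Put $L_n=\log(e+\varepsilon_n/\nu)$, and let $n_0$ be the first $n$ with $L_n\le n$. Then $n_0\ge2$, and $1\le L_n\le n$ for all $n\ge n_0$.

*Step 2: the series.* For $n\ge n_0$, define

$$\delta_n=6\,\varepsilon_n\sqrt{L_n},\qquad F_n(s)=\Big(\psi(s)-\underline\phi_{n_0}-\sum_{n'\ge n}\delta_{n'}\Big)_+ ,$$

and let $Z_n$ be given by Algorithm 1. It depends on the inputs in $V_{2n}\cup\{1,\dots,n_0\}$. The $\delta_n$ are summable by (A.2), and $\operatorname{Var}\hat S_n\le a_n^2\sum_j\pi_{n,j}\le\varepsilon_n^2$. Hence $\mathbb EF_n(\hat S_n)\to\phi-\underline\phi_{n_0}$, and

$$\phi=\underline\phi_0+\sum_{k\le n_0}(\underline\phi_k-\underline\phi_{k-1})+\mathbb EF_{n_0}(\hat S_{n_0})+\sum_{n\ge n_0}\mathbb EZ_n. \tag{B.2}$$

*Step 3: positivity.* If $\varepsilon_n=0$, then $Z_n=0$. Otherwise let $X=\hat S_n-\hat S_{2n}$. Given $V_{2n}$, this is a sum of at most $|V_{2n}|$ independent centered variables, each with range at most $a_n$. Since $\psi$ is $1$-Lipschitz,

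$$-\mathbb E[(|X|-\delta_n)_+\mid V_{2n}]\ \le\ Z_n,\qquad|Z_n|\le\delta_n+a_n\sqrt{|V_{2n}|}. \tag{B.3}$$

Use $y_+\le e^{ty}/t$ with $t=\sqrt{L_n}/\varepsilon_n$, together with Hoeffding's lemma. For every configuration,

$$Z_n\ge-2\varepsilon_n\exp\Big(-6L_n+\frac{L_n|V_{2n}|}{8n}\Big).$$

Now $|V_{2n}|$ is a sum of independent Bernoulli variables with mean at most $2n$, and $L_n\le n$. So $\mathbb E\exp(L_n|V_{2n}|/8n)\le e^{L_n/2}$. Using $L_n\ge1$, we get

$$\mathbb E\inf Z_n\ \ge\ -2e^{-7/2}\varepsilon_ne^{-2L_n}\ \ge\ -2e^{-7/2}\,\nu\min\{\varepsilon_n/\nu,\ \nu/\varepsilon_n\}.$$

Since $\varepsilon_{2n}\le\varepsilon_n/\sqrt2$, these minima sum to at most $7$. Therefore $\sum_n\mathbb E\inf Z_n\ge-\nu\ge-\underline\phi_0$. The other terms of (B.2) are nonnegative, so the positivity condition of Lemma 1 holds.

*Step 4: cost.* By (A.2), the nested terms cost at most

$$2\sum_{k\le n_0}ku_k\le C\sum_{n<n_0}n^2a_n=C\sum_{n<n_0}n\,\Phi_n(\varepsilon_n).$$

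Next,

$$0\le F_{n_0}(\hat S_{n_0})\le|\hat S_{n_0}-S|+2T_{n_0}\le a_{n_0}(|V_{n_0}|+3n_0).$$

This term costs at most $Cn_0^2a_{n_0}$, which is absorbed by the term $n=n_0/2$ above. By (B.3), level $n\ge n_0$ costs at most $Cn\varepsilon_n\sqrt{L_n}$. The total cost is thus at most $C\sum_nn\,\Phi_n(\varepsilon_n)$.

Finally, $\varepsilon_1=T$ and $\varepsilon_n\le2T_{n/2}/\sqrt n$ for $n\ge2$. Hence

$$\varepsilon_n\le2\sum_{n'\ge n/2}(n'/n)^{1/2}\sqrt{n'}\,u_{n'}\le C\sup_{n'\ge n/2}(2n'/n)^{3/5}\sqrt{n'}\,u_{n'} .$$

By (B.1), $n\,\Phi_n(\varepsilon_n)\le C\sum_{n'\ge n/2}(n/n')^{1/10}\,\Gamma_{n'}$. Summing over $n$ bounds the cost by $C\Gamma$. ∎

### Lower bound

Let $\zeta(\phi)<AK<\infty$, and take the representation (A.1). Put

$$K_n=\sum_vM_v\,|H_v\cap(n,2n]|,\qquad\text{so that}\quad\sum_nK_n\le K .$$

Let $b^*_k=\mathbf 1_{k\text{ even}}$. Flipping the first bit of $b^*$ changes (A.1) by $u_1$, so $u_1\le K$.

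*Claim.* If $n\ge2^{12}$ and $u_{2n}\ge u_n/8>0$, then $K_n\ge c\,\Gamma_{2n}$.

The claim implies the result. Indeed, if $u_{2n}\le u_n/8$, then $\Gamma_{2n}\le\Gamma_n/2$ by (B.1). So $\Gamma_{2n}\le\Gamma_n/2+CK_n$ for all $n\ge2^{12}$. For $n\le2^{12}$ we have $\Gamma_n\le n^2u_1\le CK$. Summing gives $\sum_n\Gamma_n\le CK$.

To prove the claim, freeze the bits outside $(n,2n]$ at $b^*$, and let those inside be independent Bernoulli$(p)$. Put $\sigma=\sqrt n\,u_{2n}$ and $W=\sum_{n<k\le2n}u_k\ge\sigma\sqrt n$. The left side of (A.1) becomes $\nu+X_+$, where

$$X=\sum_{n<k\le2n}u_k(b_k-p_0),\qquad p_0=\frac1W\sum_{n<k\le2n}u_kb_k^*\in\Big[\frac12-\frac4n,\ \frac12\Big].$$

We have $\mathbb E_pX=(p-p_0)W$ and $\sum_{n<k\le2n}u_k^2\le64\sigma^2$. Let $G(p)=\nu+\mathbb E_pX_+$ and $L=\min\{n,\log(e+\sigma/\nu)\}$. By (B.1), it suffices to show that $K_n\ge cn\sigma\sqrt L$.

*Bounded $L$.* We have $\mathbb E_{p_0}X_+=\frac12\mathbb E_{p_0}|X|\le2\sigma$. With $h=5/\sqrt n$,

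$$G(p_0+h)-2G(p_0)+G(p_0-h)\ge hW-4\sigma\ge\sigma .$$

Lemma 3, applied to each $g_v$, gives $|G''|\le6K_n$ on $[1/4,3/4]$. So $K_n\ge cn\sigma$. This suffices when $L$ is at most an absolute constant.

*Large $L$.* Put $\Lambda=L/100$, $h=\sqrt{\Lambda/n}\le1/10$ and $p_\pm=p_0\pm h$. Then $G(p_+)\ge\sigma\sqrt\Lambda$. For $L$ large, $\nu\le\sigma e^{-L/2}$. Hoeffding's lemma and $X_+\le e^{tX}/t$, with $t=\sqrt\Lambda/(16\sigma)$, then give

$$G(p_-)\le17\sigma e^{-\Lambda/32}.$$

Let $g_v$ depend on $q$ bits of the block, and put $R=\Lambda e^{\Lambda/64}$. We show that

$$\mathbb E_{p_+}g_v\le(1+R)\,\mathbb E_{p_-}g_v+1408\,M_v\,q/n. \tag{B.4}$$

This is trivial if $q>n/1408$. Otherwise, the $\chi^2$ divergence of the law of these $q$ bits under $p_+$ from their law under $p_-$ satisfies

$$\chi^2\le(1+22h^2)^q-1\le22qh^2e^{22qh^2}\le22R\,q/n .$$

By the Cauchy–Schwarz inequality and $0\le g_v\le M_v$,

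$$\mathbb E_{p_+}g_v-\mathbb E_{p_-}g_v\le\sqrt{\chi^2M_v\,\mathbb E_{p_-}g_v}\le R\,\mathbb E_{p_-}g_v+\frac{M_v\chi^2}{4R},$$

which proves (B.4). Summing over $v$,

$$\sigma\sqrt\Lambda\le17\sigma(1+\Lambda e^{\Lambda/64})e^{-\Lambda/32}+1408\,K_n/n .$$

For $\Lambda$ above an absolute constant, the first term on the right is at most half of the left side. This proves the claim. ∎

## Appendix C. Proof of Theorem 2

### Upper bound

We use the inequalities $\omega_r(t\delta)\le(1+t)^r\omega_r(\delta)$ and $\omega_3\le4\omega_1$ (see [5]). We also use Bernstein's inequality [2]: a bounded function $g$ whose Fourier transform is supported in $[-1/\varepsilon,1/\varepsilon]$ is entire, and $\|g'\|_\infty\le\|g\|_\infty/\varepsilon$.

*Step 1: one frequency band.* Fix $n$ with $\varepsilon=\varepsilon_n>0$, and let $g$ be such a function. Let $k<n$ attain the minimum in (3.1). Draw $N$ from the Poisson law of mean $n-k$. Draw independent indices $j_1,\dots,j_N>k$, each equal to $j$ with probability $u_j/T_k$. Put

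$$X_i=a_n\operatorname{sign}(w_{j_i})Y_{j_i},\qquad s_0=\sum_{j\le k}w_jY_j,\qquad\hat S=s_0+\sum_{i\le N}X_i,$$

$$Z[g]=\Big(\prod_{i\le N}\Big(1+X_i\frac{d}{ds}\Big)g\Big)(s_0).$$

This reads at most $k+N$ inputs. Since $(n-k)\,\mathbb EX_1=S-s_0$, the $r$-th elementary symmetric polynomial of the $X_i$ has mean $(S-s_0)^r/r!$. Its absolute mean is at most $T_k^r/r!$. Taylor's formula therefore gives $\mathbb EZ[g]=g(S)$.

To bound $Z[g]$, write

$$\prod_{i\le N}(1+X_iz)e^{-X_iz}=1+\sum_{r\ge2}c_rz^r .$$

For complex $y$ we have $|1+y|^2\le\exp(2\operatorname{Re}y+|y|^2)$. So the product has modulus at most $e^{2N/n}$ on the circle $|z|=2/\varepsilon$. Cauchy's estimate gives $|c_r|\le e^{2N/n}(\varepsilon/2)^r$.

Multiply the identity by $\exp(z\sum X_i)$ and replace each power $z^r$ by $g^{(r)}(s_0)$. The double series converges absolutely, and it gives $Z[g]=g(\hat S)+\sum_{r\ge2}c_rg^{(r)}(\hat S)$. By Bernstein's inequality,

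$$|Z[g]-g(\hat S)|\le e^{2N/n}\,\varepsilon\|g'\|_\infty\le e^{2N/n}\|g\|_\infty. \tag{C.1}$$

Moreover, $\mathbb Ee^{2N/n}\le C$ and $\mathbb E(k+N)e^{2N/n}\le Cn$.

If $\varepsilon_n=0$, there are fewer than $n$ nonzero weights. We then read them all, and put $N=0$, $\hat S=S$ and $Z[g]=g(S)$ for any $g$.

*Step 2: splitting $\psi$.* Fix a real Schwartz function $\kappa$ with integral $1$ and Fourier transform supported in $[-1,1]$. Put

$$\psi_\varepsilon(s)=\int\kappa(t)\,\big[3\psi(s+\varepsilon t)-3\psi(s+2\varepsilon t)+\psi(s+3\varepsilon t)\big]\,dt .$$

Then $\psi_\varepsilon-\psi=\int\kappa(t)\Delta^3_{\varepsilon t}\psi\,dt$, so $\|\psi_\varepsilon-\psi\|_\infty\le C\omega_3(\varepsilon)$. For $\varepsilon>0$, the Fourier transform of $\psi_\varepsilon$ is supported in $[-1/\varepsilon,1/\varepsilon]$. Differentiating the kernel and using $\int\kappa'=0$ gives $\varepsilon\|\psi_\varepsilon'\|_\infty\le C\omega_1(\varepsilon)$.

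Let $n_p=2^pn_0$, $g_0=\psi_{\varepsilon_{n_0}}$, and $g_p=\psi_{\varepsilon_{n_p}}-\psi_{\varepsilon_{n_{p-1}}}$ for $p\ge1$. Let $Z_p=Z[g_p]$ be built with $n=n_p$. Then $\phi=\sum_{p\ge0}\mathbb EZ_p$, and (C.1) gives

$$|Z_0-\psi(\hat S)|\le Ce^{2N/n_0}\omega_1(\varepsilon_{n_0}),\qquad|Z_p|\le Ce^{2N/n_p}\omega_3(\varepsilon_{n_{p-1}})\quad(p\ge1).$$

At level $0$ we have $|\hat S|\le T(1+N/n_0)$, so $\operatorname{osc}Z_0\le Ce^{2N/n_0}\omega_1(T)$.

Since $\varepsilon_n$ is nonincreasing, $\sum_pn_p\,\omega_3(\varepsilon_{n_p})\le2\Sigma$. The cost is therefore at most $C(n_0\omega_1(T)+\Sigma)$. Also,

$$\sum_p\mathbb E\inf Z_p\ge\inf\psi-C\omega_1(T/\sqrt{n_0})-C\Sigma/n_0 ,$$

which is nonnegative under (4.1). Lemma 1 concludes. ∎

### Lower bound

Let $\zeta(\phi)<AK<\infty$ and take (A.1). Put

$$R_n=\sum_vM_v\min\{1,(|H_v|/n)^{3/2}\},\qquad\text{so that}\quad\sum_{n\ge1}R_n\le3K .$$

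We use Kakeya's observation on subset sums. If each term of a positive summable sequence is at most the sum of the following ones, then the greedy algorithm writes every number between $0$ and the total as a subset sum, in a Borel way. By (4.2) this applies to $(u_k)$. Hence $\operatorname{osc}_J\psi\le\sum_{H_v\ne\emptyset}M_v\le K$.

*Step 1: reduction to $n$ equal weights.* Fix $s\in J$ and $n\ge1$, and let $k=2Dn$. We first choose $b_1,\dots,b_k$ so that

$$s-s_--\sum_{j\le k}u_jb_j=\rho\,T_k\quad\text{with }\rho\in[1/3,2/3].$$

This is possible by induction. Suppose that after $j$ steps the remainder is at distance $y\le T_j/6$ from $T_j/2$. One choice of $b_{j+1}$ leaves it at distance $|y-u_{j+1}/2|$ from $T_{j+1}/2$. This is at most $T_{j+1}/6$, because $T_j\ge4u_{j+1}$.

Split the indices $j>k$ into $n$ groups according to their residue modulo $n$. For $j>k$, (4.2) gives $T_{j-1}\ge2nu_j$. Therefore

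$$\sum_{i\ge1}u_{j+in}\ge\frac{T_{j-1}-nu_j}n\ge u_j ,$$

and Kakeya's observation applies to each group. Likewise, the total weight $W_i$ of group $i$ is at least $T_k/(2n)$.

Let $a=T_k/(6n)$. For $z\in[-1,1]^n$, choose the bits of group $i$ greedily so that their weighted sum is $\rho W_i+az_i\in[0,W_i]$. Then (A.1) becomes

$$\psi\Big(s+a\sum_iz_i\Big)=\sum_v\tilde g_v(z),$$

where $\tilde g_v\in[0,M_v]$ is Borel and depends on at most $|H_v|$ coordinates.

*Step 2: hiding a shift.* Let $\xi_1,\dots,\xi_n$ be independent with density $f(x)\propto(1-16x^2)_+^6$, and let $\bar\xi$ be their average. For $|t|\le1/2$, take $z_i=t+\xi_i-\bar\xi$. Then $\sum z_i=nt$, so

$$\psi(s+ant)=\sum_vG_v(t),\qquad G_v(t)=\mathbb E\tilde g_v(z).$$

Suppose that $\tilde g_v$ depends on a set $Q$ of $q\le n/2$ coordinates. Define $y\in\mathbb R^n$ by $y_i=1$ on $Q$ and $y_i=-q/(n-q)$ elsewhere. Then $\sum y_i=0$ and $|y|^2\le2q$. Consequently $G_v(t)=\mathbb EF(\xi+ty)$, where $F(x)=\tilde g_v((x_i-\bar x)_{i\in Q})$, extended by zero. Differentiating the density gives

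$$|G_v'''(t)|\le M_v\,\mathbb E\Big|\sum_{|\beta|=3}\frac{3!}{\beta!}\,y^\beta\prod_i\frac{f^{(\beta_i)}}f(\xi_i)\Big| ,$$

where $\beta$ runs over multi-indices. For $1\le r\le3$, the variable $(f^{(r)}/f)(\xi_i)$ is centered and square integrable. Terms with different supports are thus orthogonal, and at most two terms share a support. Hence $|G_v'''|\le CM_v|y|^3\le CM_vq^{3/2}$.

For $h\le n^{-1/2}$, this yields $|\Delta_h^3G_v|\le CM_v\min\{1,(|H_v|/n)^{3/2}\}$. The same bound is trivial if $q>n/2$. Take $h=\delta/(an)$ and sum over $v$. Since $s\in J$ was arbitrary, we obtain

$$|\Delta^3_\delta\psi(s')|\le CR_n\qquad\text{if }\ 0\le\delta\le\frac{T_{2Dn}}{36\sqrt n}\ \text{ and }\ [s',s'+3\delta]\cap J\ne\emptyset. \tag{C.2}$$

Here $3h\le1/2$, so all the values of $t$ involved are allowed.

*Step 3: summation.* Let $L=72^2D$. By (3.1),

$$\varepsilon_{Ln}\le\frac{2T_{2Dn}}{\sqrt{Ln}}\le\frac{T_{2Dn}}{36\sqrt n}.$$

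So (C.2) gives $\sum_{n\ge L}\omega_3(\varepsilon_n;J)\le CL\sum_nR_n\le CLK$. Each term with $n<L$ is at most $4\operatorname{osc}_J\psi\le4K$. This proves the first assertion.

If $\psi$ is constant on each side of $J$, then $\operatorname{osc}\psi=\operatorname{osc}_J\psi$, and every nonzero third difference lies on an interval that meets $J$. The same argument then bounds $\Sigma$. ∎

## Appendix D. Proof of Theorem 3

Constants here depend on $\alpha,\nu,A,m$. Let $E_+$ and $E_-$ be the two sets of $n$ inputs, and let $W_\pm\in[na,2na]$ be their total absolute weights. Put $p_0=W_-/(W_++W_-)\in[1/3,2/3]$.

Take the $b_k$ independent, Bernoulli$(p)$ on $E_+$, Bernoulli$(1-p_0)$ on $E_-$, and zero elsewhere. Let $\mu>0$ be the mean of $Y_k$ given $b_k=1$. Put $\sigma=a\sqrt n$, which is at most $n^{-1/2}$ because $T\le1$. At each time $t$, the total input $S(t)$ has mean $\mu W_+(p-p_0)$ and variance at most $2\sigma^2$.

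The probability that neuron $0$ has no spike in $[0,1]$ is

$$G(p)=e^{-\nu}\,\mathbb E_pe^{-U},\qquad U=\int_0^1S(t)_+^\alpha\,dt .$$

Fix $\Lambda$ such that $\mu\Lambda\ge4$ and $(\mu\Lambda/2)^\alpha\ge12$. Let $h=\Lambda/\sqrt n$, which is at most $1/12$ for $n$ large. We have three estimates:

- by Jensen's inequality, $\mathbb E_{p_0}U\le2\sigma^\alpha$;
- by Chebyshev's inequality, $\mathbb P_{p_0+h}(S(t)\ge\mu\Lambda\sigma/2)\ge1/2$, so $\mathbb E_{p_0+h}U\ge6\sigma^\alpha$;
- since $|S(t)|\le1$, we have $\mathbb E_{p_0+h}U^2\le C\sigma^{\min\{2\alpha,2\}}$, which is at most $2\sigma^\alpha$ for $n$ large.

Using $1-U\le e^{-U}\le\min\{1,\,1-U+U^2/2\}$, we get

$$e^\nu\big(2G(p_0)-G(p_0+h)-G(p_0-h)\big)\ge\mathbb E_{p_0+h}\big(U-\tfrac12U^2\big)-2\,\mathbb E_{p_0}U\ge\sigma^\alpha .$$

So $|G''(p)|\ge cn\sigma^\alpha$ for some $p\in[1/4,3/4]$.

An exact algorithm returns the empty spike train with probability $G(p)$. Regard the bits of $E_-$ as part of its internal randomness. Lemma 3 then shows that, for this $p$, it visits at least $cn\sigma^\alpha=c\,n^{1+\alpha/2}a^\alpha$ neurons on average. The same bound therefore holds for at least one $b$. ∎

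## References

[1] A. Beskos, O. Papaspiliopoulos, G. O. Roberts and P. Fearnhead. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *J. R. Stat. Soc. B* 68 (2006).

[2] R. P. Boas. *Entire Functions*. Academic Press, 1954.

[3] F. Comets, R. Fernández and P. A. Ferrari. Processes with long memory: regenerative construction and perfect simulation. *Ann. Appl. Probab.* 12 (2002).

[4] E. De Santis and A. Lissandrelli. Developments in perfect simulation of Gibbs measures through a new result for the extinction of Galton–Watson-like processes. *J. Stat. Phys.* 147 (2012).

[5] R. A. DeVore and G. G. Lorentz. *Constructive Approximation*. Springer, 1993.

[6] A. Galves and E. Löcherbach. Infinite systems of interacting chains with memory of variable length: a stochastic model for biological neural nets. *J. Stat. Phys.* 151 (2013).

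[7] P. Hodara and E. Löcherbach. Hawkes processes with variable length memory and an infinite number of components. arXiv:1410.5235.

[8] O. Holtz, F. Nazarov and Y. Peres. New coins from old, smoothly. arXiv:0808.1936.

[9] D. G. Horvitz and D. J. Thompson. A generalization of sampling without replacement from a finite universe. *J. Amer. Statist. Assoc.* 47 (1952).

[10] S. Kalikow. Random Markov processes and uniform martingales. *Israel J. Math.* 71 (1990).

[11] K. Łatuszyński, I. Kosmidis, O. Papaspiliopoulos and G. O. Roberts. Simulating events of unknown probabilities via reverse time martingales. *Random Structures Algorithms* 38 (2011).

[12] Ş. Nacu and Y. Peres. Fast simulation of new coins from old. *Ann. Appl. Probab.* 15 (2005).

[13] G. Ost and P. Reynaud-Bouret. Sparse space-time models: concentration inequalities and Lasso. *Ann. Inst. H. Poincaré Probab. Statist.* 56 (2020).

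[14] T. C. Phi, E. Löcherbach and P. Reynaud-Bouret. Kalikow decomposition for counting processes with stochastic intensity and application to simulation algorithms. arXiv:2104.00495.

[15] T. C. Phi, A. Muzy and P. Reynaud-Bouret. Event-scheduling algorithms with Kalikow decomposition for simulating potentially infinite neuronal networks. arXiv:1910.10576.

[16] C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Oper. Res.* 63 (2015).
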